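# Learning Products of Linear Forms over Finite Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergadano, Bshouty and Varricchio showed that a product of $O(\log n)$ linear functions in $n$ variables is learnable from substitution and equivalence queries. We ask how many factors can be afforded when the queries must stay inside the field, and we determine the answer for affine forms over every field of size $q\le poly(n)$. A product of $k$ affine forms is exactly learnable, from substitution queries alone, in randomized time $poly(n,q)\,q^{O(k/q)}$. This is polynomial for $k=O(q\log n/\log q)$. If local pseudorandom generators of polynomial stretch exist, then for $q\ge3$ no asymptotically larger number of factors is learnable in polynomial time, even with equivalence queries and arbitrary hypotheses. The field with two elements is the only exception. The same method shows that the logarithmic depth bound for decision trees over terms and XOR is optimal, already for trees that consist of a single path.

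**Keywords:** Exact Learning, Products of Linear Forms, Finite Fields, Black Box Factorization, Local Pseudorandom Generators, Decision Trees.

## 1 Introduction

In [7] Bergadano, Bshouty and Varricchio used multiplicity automata to learn products of $k$ functions of the form $p_1(x_1)+\cdots+p_n(x_n)$ (see also [6]). Their automaton has dimension $2^k$, so the algorithm is polynomial for $k=O(\log n)$. In this paper we ask whether this bound comes from the method or from the problem.

For affine factors over a large field it comes from the method, since the algorithm of Kaltofen and Trager [16] factors a black box polynomial. Over a small field, reconstruction algorithms customarily query an extension field (see for example [8]). A learner has no such queries. Its target is a function on $\mathbb F_q^n$, and when $k\ge q$ this function may vanish almost everywhere and have many factorizations. To our knowledge, no bound better than $2^{O(k)}poly(n,q)$ was known in this range, and no matching lower bound. We prove,

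- A product of $k$ affine forms over $\mathbb F_q$ is exactly learnable from substitution queries in randomized time $poly(n,q)\,q^{O(k/q)}$.

For $q$ near $n$, for example, this handles $Cq$ factors in polynomial time for every constant $C$.

Our lower bounds assume a pseudorandom generator of polynomial stretch in which every output bit depends on a constant number of seed bits [12, 15]. Under this assumption we obtain a complete classification.

- For polynomially bounded $q$ and $k$, products of $k$ affine forms over $\mathbb F_q$ are learnable in polynomial time from substitution and equivalence queries if and only if
$$k=O\!\left(\frac{q\log n}{\log q}\right),$$
provided $q\ge3$. For $q=2$ they are learnable for every $k$.

Thus the bound of [7] is optimal over every fixed field other than $\mathbb F_2$. The difficulty there does not lie in the hyperplanes on which the target vanishes, whose union is always learnable. Over $\mathbb F_3$ it is the sign of the product that cannot be learned.

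A second logarithm appears in [7], in the depth of decision trees whose nodes are terms or XORs of variables. Under the same assumption we show,

- Conjunctions of $k$ clauses and XOR conditions are learnable in polynomial time from membership and equivalence queries if and only if $k=O(\log n)$.

This contrasts with the case of clauses alone, where Alman, Nadimpalli, Patel and Servedio [1] achieve time $poly(n)2^{\tilde O(\sqrt k)}$.

Our algorithm lists all hyperplanes on which the target vanishes and then takes discrete logarithms. The listing is a prefix search in the manner of [14, 18], and the identity in Lemma 1 is familiar from low degree testing [17].

The lower bound follows the plan of Angluin and Kharitonov [2], which is to make the target zero wherever the reduction cannot evaluate it. They use signatures. We can afford very few factors, and use secret random tests instead. Local generators were turned into pseudorandom functions in [3], and Daniely and Vardi [10] encoded their seed positions in the examples to prove hardness of learning without queries. We combine such an encoding with the tree construction of [13]. Lemma 4 uses the fact that two layers of counting in coprime moduli can express any boolean function [5]. Mixing moduli was proposed as a source of hardness in [9].

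Section 2 contains the algebraic lemmas. Section 3 gives the algorithm and the lower bound, and section 4 treats decision trees.

## 2 Products of Affine Forms

Let $\mathcal K$ be a field with $q$ elements and characteristic $p$. An *affine form* is a polynomial of degree at most 1. We write $\Pi(n,k,q)$ for the class of functions $\mathcal K^n\to\mathcal K$ that are products of at most $k$ affine forms. The *unit vectors* are $e_1,e_2,\ldots$, and the *weight* of a vector is its number of nonzero entries.

A *substitution query* returns the value of the target $f$ at a point of $\mathcal K^n$. An *equivalence query* presents a hypothesis $h$, which may be any boolean circuit on encoded field elements. It returns "yes" or a point where $h$ and $f$ differ. The learner is given $n$, $k$ and $\mathcal K$, and may be randomized. It must output a hypothesis equal to $f$ with probability at least $2/3$, however the counterexamples are chosen.

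We put
$$t=\left\lfloor \frac{k}{q-1}\right\rfloor+1,\qquad D=q^t .$$
Notice that $q\le D$ and $k<t(q-1)\le D$.

**Lemma 1.** *Let $f$ be a polynomial of degree at most $k$.*

1. *For all $x,y_1,\ldots,y_t\in\mathcal K^n$,*
$$f(x)=-\sum_{\lambda\in\mathcal K^t\setminus\{0\}}f(x+\lambda_1y_1+\cdots+\lambda_ty_t).$$
2. *If $f$ is nonzero at some point of an affine subspace $A$, then it is nonzero on at least a $1/D$ fraction of $A$.*

**Proof.** As a polynomial in $\lambda$, the summand has degree less than $t(q-1)$. Each of its monomials therefore has an exponent $j$ with $0\le j<q-1$, and $\sum_{\alpha\in\mathcal K}\alpha^j=0$ for such $j$. So the sum over all $\lambda$ is zero, which is (1).

For (2), take $x\in A$ with $f(x)\neq0$ and choose the $y_i$ independently and uniformly in $A-x$. Each of the $D-1$ points in (1) is uniform in $A$, and $f$ is nonzero at one of them at least. □

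The next lemma is a standard second moment bound.

**Lemma 2.** *Let $U\subseteq\mathcal K^i$ be nonempty. At most $(q-1)q^{i+1}/|U|$ affine forms have no zero in $U$.*

**Proof.** Choose one of the $q^{i+1}$ forms uniformly and let $X$ be its number of zeros in $U$. Its values at distinct points are uniform and pairwise independent. So $X$ has mean $|U|/q$ and variance $|U|(q-1)/q^2$. By Chebyshev's inequality, $\Pr[X=0]\le(q-1)/|U|$. □

These two lemmas limit what a short product can do. The next two show what it can do when $q\ge3$. First, it can recognize unit vectors, with an error that decreases as a power of $q$.

**Lemma 3.** *Let $q\ge3$ and $\epsilon=1/1250$. For every $M$ there is a random function $\Psi\in\Pi(M,q,q)$ such that*

1. *$\Psi(e_i)=1$ for all $i$, with probability 1.*
2. *$\Pr[\Psi(y)\ne0]\le q^{-\epsilon}$ for every $y$ of weight at least 2.*

**Proof.** It is enough to find a product $\Psi_0$ of at most $q-1$ forms that is nonzero at all unit vectors and satisfies (2). We then take
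$$\Psi(y)=\Psi_0(y)\sum_i \frac{y_i}{\Psi_0(e_i)}.$$
Both constructions below are symmetric in the coordinates, so assume $y_1,y_2\neq0$.

Suppose $q<125$. Let $\Psi_0(y)=r\cdot y$, where the $r_i$ are independent and uniform in $\mathcal K\setminus\{0\}$. By the choice of $r_2$, the sum $\sum_{i\ge2}r_iy_i$ is nonzero with probability at least $(q-2)/(q-1)\ge1/2$. In that case exactly one value of $r_1$ makes $r\cdot y=0$. Since $\ln q<5$,
$$\Pr[\Psi_0(y)\ne0]\le1-\frac1{2(q-1)}\le e^{-1/250}\le q^{-\epsilon}.$$

Suppose $q\ge125$ and let $B=\lceil\sqrt q\,\rceil$. Choose a map $\eta:[M]\to[B]$ and a vector $\alpha\in\mathcal K^B$, uniformly and independently. Put $\bar y=\sum_iy_ie_{\eta(i)}\in\mathcal K^B$ and
$$\Psi_0(y)=\prod_{\gamma\in\mathcal K\setminus\{\alpha_1,\ldots,\alpha_B\}}(\alpha\cdot\bar y-\gamma).$$
This is nonzero exactly when $\alpha\cdot(\bar y-e_j)=0$ for some $j$. In particular it is nonzero when $y$ is a unit vector. If $\bar y$ is not a unit vector, it is nonzero with probability at most $B/q$ over $\alpha$.

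It remains to bound the probability that $\bar y$ is a unit vector. Write $\bar y=y'+y_1e_{\eta(1)}$. Given $\eta(3),\ldots,\eta(M)$, at most one value of $\eta(2)$ makes $y'=0$, so this has probability at most $1/B$. If $y'\neq0$ and $\bar y$ has weight 1, then $y'$ has weight at most 2 and $\eta(1)$ lies in its support. This has probability at most $2/B$. Altogether
$$\Pr[\Psi_0(y)\neq0]\le\frac3B+\frac Bq\le\frac5{\sqrt q}\le q^{-1/6}.\qquad\Box$$

Second, a product of quadratic polynomials can compute any predicate without revealing anything else about its input.

**Lemma 4.** *Let $q\ge3$ and $P:\{0,1\}^\kappa\to\{0,1\}$. There are distinct $\gamma_0,\gamma_1\in\mathcal K$ and a product of at most $(2\kappa)^\kappa q$ polynomials of degree at most 2 whose value at every $b\in\{0,1\}^\kappa$ is $\gamma_{P(b)}$.*

**Proof.** Let $Z=P^{-1}(0)$. Suppose first that $p>\kappa$. For fixed $b'$, the Hamming distance $\Delta(b,b')$ is affine in $b$, and it is zero in $\mathcal K$ only for $b=b'$. Therefore $\prod_{b'\in Z}\Delta(b,b')^{p-1}=P(b)$. This product has at most $2^\kappa q$ factors.

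Now let $p\le\kappa$. We choose $g\in\mathcal K[X]$ of degree at most 2 such that $g(0)=1$ and
$$\gamma=\prod_{\xi\in\mathbb F_p}g(\xi)\notin\{0,1\}.$$

- For $p=2$ take any $\gamma\in\mathcal K\setminus\{0,1\}$ and $g=1+(\gamma-1)X$.
- For $p=3$ take $g=1+X-X^2$, which gives $\gamma=-1$.
- For $p\ge5$ take $g=1-\nu X^2$, where $\nu$ is a nonsquare of $\mathbb F_p$. The nonzero squares are the roots of $X^{(p-1)/2}-1$, so $\gamma=(1-\nu^{(p-1)/2})^2=4$.

Let $\theta=\gamma^{p^{\kappa-1}}$. The Frobenius map is injective, so $\theta\notin\{0,1\}$. Consider
$$\prod_{b'\in Z}\ \prod_{v\in\mathbb F_p^\kappa}g\big(v\cdot(b-b')\big),$$
which has at most $(2\kappa)^\kappa$ factors. The inner product is 1 if $b=b'$. Otherwise $v\cdot(b-b')$ takes every value in $\mathbb F_p$ exactly $p^{\kappa-1}$ times, and the inner product is $\theta$. The whole product is thus $\theta^{|Z|-1+P(b)}$. □

## 3 Results

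We begin with the algorithm, which needs no assumption.

**Theorem 1.** *The class $\Pi(n,k,q)$ is learnable with failure probability $\delta$ in time $poly(n,D,\log(1/\delta))$,*

1. *from substitution and equivalence queries, with hypotheses that are products of $poly(D)$ affine forms;*
2. *from substitution queries alone, with a circuit as the output.*

**Proof.** By Lemma 1(2), $\lceil D\ln(1/\delta')\rceil$ random queries decide whether $f$ vanishes on a given affine subspace, with error at most $\delta'$. We make $poly(n,D)$ random tests in all. We take $\delta'=\delta/poly(n,D)$ and assume that none of them errs. (If the time bound is exceeded, the algorithm stops.)

First test the whole space. Either $f=0$, or we find $x_0$ with $f(x_0)\ne0$. Replacing $f(x)$ by $f(x_0+x)/f(x_0)$, we may assume
$$f(x)=\prod_{j=1}^k(1+u_j\cdot x),$$
where some $u_j$ may be zero.

Let $f_i(x_1,\ldots,x_i)=f(x_1,\ldots,x_i,0,\ldots,0)$, and let $U_i\subseteq\mathcal K^i$ be the set where $f_i\ne0$. Since $f_i(0)=1$, Lemma 1 gives $|U_i|\ge q^i/D$. Define
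$$S_i=\{u\in\mathcal K^i:\ 1+u\cdot x\text{ has no zero in }U_i\}.$$
Each $u\in S_i$ gives $q-1$ forms with no zero in $U_i$, namely the nonzero multiples of $1+u\cdot x$, and different $u$ give different forms. By Lemma 2,
$$|S_i|\le qD .$$

Setting $x_{i+1}=0$ shows that the first $i$ entries of a vector in $S_{i+1}$ form a vector in $S_i$. So we obtain $S_{i+1}$ by trying the $q$ extensions of each vector of $S_i$. The zero vector always belongs to $S_{i+1}$. A nonzero candidate $u$ belongs to it exactly when $f_{i+1}$ vanishes on the hyperplane $1+u\cdot x=0$, which we can test. Starting from the empty vector, we find $S=S_n$ with at most $nq^2D$ tests.

Every $u_j$ belongs to $S$. Hence $U_n$ is exactly the set where all the forms $1+u\cdot x$, $u\in S$, are nonzero. For $\mu\in\mathbb Z_{q-1}^S$ let
$$h_\mu(x)=\prod_{u\in S}(1+u\cdot x)^{\mu_u},$$
with the exponents represented in $\{1,\ldots,q-1\}$. Every $h_\mu$ has the same zeros as $f$. For $x\in U_n$, the condition $h_\mu(x)=f(x)$ is the linear congruence
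$$\sum_{u\in S}\mu_u\operatorname{ind}(1+u\cdot x)\equiv\operatorname{ind}f(x)\pmod{q-1}.$$
Here $\operatorname{ind}$ is the discrete logarithm, which we tabulate. The multiplicities of the factors of $f$ satisfy all these congruences.

We repeatedly solve the congruences of the counterexamples seen so far and ask the equivalence query $h_\mu$. The solutions form a coset of a subgroup of $\mathbb Z_{q-1}^S$. A counterexample replaces it by a strictly smaller nonempty coset, of at most half the size. So there are at most $qD\log_2q$ counterexamples. Linear congruences are solvable in polynomial time, and (1) follows.

For (2), replace each equivalence query by a comparison with $f$ at $\lceil4D\ln(1/\delta')\rceil$ random points. We obtain $h$ that differs from $f$ on at most a $1/(4D)$ fraction of $\mathcal K^n$. For a fixed $x$ and random $y_1,\ldots,y_t$, Lemma 1(1) and a union bound give
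$$f(x)=-\sum_{\lambda\neq0}h(x+\lambda_1y_1+\cdots+\lambda_ty_t)$$
with probability at least $3/4$. Choose $O(n\log q+\log(1/\delta))$ independent tuples $(y_1,\ldots,y_t)$ and output the circuit that takes the most frequent of these values. By the Chernoff bound it is correct at all $q^n$ points, except with probability $\delta/2$. □

Since $D\le q\cdot q^{2k/q}$, we have the following.

**Result 1.1:** *For $q\le poly(n)$, products of $O(q\log n/\log q)$ affine forms are learnable from substitution queries in randomized polynomial time.*

Over a fixed field the zeros of the target are easy to learn for any $k$. This is the known linearization of inequations [11, 4], and we include it for comparison.

**Result 1.2:** *For $f\in\Pi(n,k,q)$, the set $U=\{x:f(x)\ne0\}$ is learnable from equivalence queries for $U$ in time $(n+1)^{O(q)}$. In particular $\Pi(n,k,2)$ is learnable in polynomial time for every $k$.*

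**Proof.** Keep the space of polynomials of degree at most $q-1$ that vanish on all counterexamples so far, and propose its set of common zeros. By induction, the counterexamples lie in $U$. The space therefore contains $L^{q-1}-1$ for every factor $L$ of $f$, so the hypothesis is contained in $U$. The next counterexample then lies in $U$ and lowers the dimension. For $q=2$ the set $U$ determines $f$. □

We turn to the lower bound. All the remaining hardness results rest on the following assumption (see [12, 15]).

**Assumption.** *There are constants $\tau>0$ and $d$, and maps $G:\{0,1\}^N\to\{0,1\}^{\lfloor N^{1+\tau}\rfloor}$, one for each $N$, with two properties. Every output bit depends on at most $d$ input bits. Every polynomial size circuit family distinguishes $G(s)$, for uniform $s$, from a uniform string with advantage $N^{-\omega(1)}$.*

By composing a constant number of these maps, truncating, and increasing $d$, we may assume that $G$ has $N^2$ outputs. We split them into rows $G_1(s),\ldots,G_N(s)\in\{0,1\}^N$. For a constant $c$ and $m\in[N]^c$, let
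$$F_s(m)=\big(G_{m_2}(G_{m_3}(\cdots G_{m_c}(s)\cdots))\big)_{m_1}.$$
The table of $F_s$ is obtained by applying $G$ to $s$, then to each row of the result, and so on. There are polynomially many applications. Replacing their outputs one at a time by uniform strings, from the top down as in [13], shows that polynomial size circuits cannot distinguish this table from $N^c$ uniform bits.

**Claim 1:** *There are constants $R,\kappa$ and a predicate $P:\{0,1\}^\kappa\to\{0,1\}$, depending only on $c$ and $d$, such that for large $N$ there is a map $m\mapsto z=(z_1,\ldots,z_R)\in[N]^R$, independent of $s$, with the following properties.*

1. *$z_w=m_w$ for $w\le c$.*
2. *For each $w>c$ there are $u,v<w$ and a function $\psi_w:[N]^2\to[N]$ such that $z_w=\psi_w(z_u,z_v)$.*
3. *There are indices $w_1,\ldots,w_\kappa$ and, for each $s$, functions $\beta_j:[N]\to\{0,1\}$ such that*
$$F_s(m)=P\big(\beta_1(z_{w_1}),\ldots,\beta_\kappa(z_{w_\kappa})\big).$$

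**Proof.** Bit $i$ of row $j$ of $G$ applies a predicate to the input positions $\varphi_1(j,i),\ldots,\varphi_d(j,i)$. For $N\ge2^{2^d}$ we can name this predicate by a number $\varphi_0(j,i)\in[N]$.

To compute bit $m_1$ of the outermost row we need the $d+1$ numbers $\varphi_l(m_2,m_1)$. Append them to $m$. For each of the $d$ positions $i$ among them, append the $d+1$ numbers $\varphi_l(m_3,i)$, and continue in this way. After $c-1$ rounds we have a $d$-ary tree of constant size, and (1) and (2) hold.

The value $F_s(m)$ is a fixed function of the truth tables at the inner nodes and the bits of $s$ at the leaves. For a given $s$, each of these bits is a function of one entry of $z$. This gives (3). □

From now on $a$ is a positive integer constant, $c=3a+3$ and $N=\lfloor n^{1/3}\rfloor$. The next claim contains the whole cryptographic argument.

**Claim 2:** *Let $\mathcal C_n$ be a class of functions $\mathcal K^n\to\mathcal K$, where $q\le poly(n)$. Suppose that for infinitely many $n$ we have an injective map $E:[N]^c\to\mathcal K^n$ with image $V$, distinct $\gamma_0,\gamma_1\in\mathcal K$, a random function $\Phi$, and for each seed $s$ a function $H_s$, such that*

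1. *$H_s(E(m))=\gamma_{F_s(m)}$ for all $m$.*
2. *$\Phi$ is always 1 on $V$, and $\Pr[\Phi(x)\neq0]\le1/(6n^a)$ for every $x\notin V$.*
3. *$\Phi H_s$ always belongs to $\mathcal C_n$.*

*Then $\mathcal C_n$ is not learnable from substitution and equivalence queries in time $n^a$.*

**Proof.** Suppose there is such a learner. Given a table $Y:[N]^c\to\{0,1\}$, define $f_Y(E(m))=\gamma_{Y(m)}$, and $f_Y=0$ outside $V$.

Run the learner for at most $n^a$ steps, answering substitution queries by $f_Y$. When it presents a hypothesis, in a query or as its output, compare the hypothesis with $f_Y$ on all of $V$. If they agree, accept $Y$. Otherwise answer with the first point of $V$ where they differ. Reject if the run ends without acceptance. With $E$ and the field built in, this test is a randomized circuit of size $poly(N)$. It does not use $\Phi$.

Let $Y$ be uniform and fix the coins of the learner. There are at most $n^a$ answers, each with $poly(n)$ possible values. So at most $2^{O(n^a\log n)}$ hypotheses can be presented, over all $Y$. Each agrees with $f_Y$ on $V$ for at most one $Y$. Since $N^c=(1-o(1))n^{a+1}$, the test accepts with probability $o(1)$.

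Now let $Y=F_s$. Draw $\Phi$ independently of the coins. Consider the true run, with the same coins, on the target $\Phi H_s$, against a teacher who returns the first counterexample in $V$ whenever there is one. This target agrees with $f_Y$ on $V$.

The queries of the simulated run are independent of $\Phi$. By (2), with probability at least $5/6$, $\Phi$ vanishes at all its substitution queries outside $V$. In that event the two runs coincide until the simulation stops. With probability at least $2/3$ the true run outputs the target, and so presents a hypothesis that is correct on $V$. The test therefore accepts with probability at least $1/2$.

This distinguishes the table of $F_s$ from a uniform table for infinitely many $N$, a contradiction. □

We now define $E$. For large $n$, the vector $E(m)\in\mathcal K^n$ consists of $R^2$ blocks followed by zeros. For $u,v\in[R]$, the block $x^{uv}$ has $N^2$ entries indexed by $[N]^2$, and it is the unit vector $e_{(z_u,z_v)}$. By Claim 1(1), $E$ is injective. Let $V$ be its image and $W$ the affine hull of $V$.

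**Claim 3:** *If $x\in W$ and every block of $x$ has weight at most 1, then $x\in V$.*

**Proof.** Every affine identity that holds on $V$ holds on $W$. So the trailing entries of $x$ are zero and every block sums to 1. Every block is therefore a unit vector.

For $\psi:[N]^2\to[N]$, let $\hat\psi$ be the linear map that sends $e_{(i,j)}$ to $e_{\psi(i,j)}$. Let $\pi_1,\pi_2$ be the two projections, and define $z_u$ by $\hat\pi_1(x^{uu})=e_{z_u}$. The identities
$$\hat\pi_1(x^{uv})=\hat\pi_1(x^{uu}),\qquad \hat\pi_2(x^{uv})=\hat\pi_1(x^{vv})$$
hold on $V$, and they show that $x^{uv}=e_{(z_u,z_v)}$. For $w,u,v$ as in Claim 1(2), the identity $\hat\psi_w(x^{uv})=\hat\pi_1(x^{ww})$ holds on $V$, and it shows that $z_w=\psi_w(z_u,z_v)$. Hence $x=E(z_1,\ldots,z_c)$. □

**Theorem 2.** *Let $q=q(n)\ge3$ and $k=k(n)$ be polynomially bounded, and suppose that $k\log q/(q\log n)$ is unbounded. Under the Assumption, $\Pi(n,k,q)$ is not learnable from substitution and equivalence queries in polynomial time.*

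**Proof.** We fix $a$ and verify the conditions of Claim 2.

Let $b_j=\beta_j(z_{w_j})$ be the bits in Claim 1. For $x=E(m)$ we have
$$b_jb_l=\sum_{i,i'\in[N]}\beta_j(i)\,\beta_l(i')\,x^{w_jw_l}_{(i,i')},$$
and $b_j=b_jb_j$. So every polynomial of degree at most 2 in $b$ agrees on $V$ with an affine form in $x$. Apply Lemma 4 to $P$ and replace every factor by such a form. This gives a product $H_s$ of at most $(2\kappa)^\kappa q$ affine forms that satisfies condition (1). The values $\gamma_0,\gamma_1$ do not depend on $s$.

Next choose $\ell$ uniformly among the affine forms that vanish on $W$, choose $\Psi$ as in Lemma 3 with $M=N^2$, and put
$$\Phi_0(x)=\prod_{\alpha\in\mathcal K\setminus\{0\}}\big(1-\alpha\ell(x)\big)\cdot\prod_{u,v\in[R]}\Psi(x^{uv}).$$
This has at most $(R^2+1)q$ factors and equals 1 on $V$.

If $x\notin W$, then $\ell(x)$ is uniform, and the first product is nonzero with probability $1/q$. If $x\in W\setminus V$, then by Claim 3 some block has weight at least 2, and Lemma 3 applies to it. In both cases $\Pr[\Phi_0(x)\ne0]\le q^{-\epsilon}$. So the product $\Phi$ of
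$$\rho=\left\lceil\frac{\log(6n^a)}{\epsilon\log q}\right\rceil$$
independent copies of $\Phi_0$ satisfies condition (2).

Since $\log q=O(\log n)$, the number of factors of $\Phi H_s$ is at most
$$\rho(R^2+1)q+(2\kappa)^\kappa q\le C\,\frac{q\log n}{\log q},$$
where $C$ does not depend on $n$. This is at most $k$ for infinitely many $n$, which is condition (3). □

Together with Result 1.1 this gives the classification.

**Result 2.1:** *Under the Assumption, for polynomially bounded $q\ge3$ and $k$, the class $\Pi(n,k,q)$ is learnable in polynomial time if and only if $k=O(q\log n/\log q)$. The threshold is the same with and without equivalence queries.*

The factors in [7] are *$\mathcal K$-linear functions* $p_1(x_1)+\cdots+p_n(x_n)$ with arbitrary $p_i:\mathcal K\to\mathcal K$. These include the affine forms. The second part of the next result shows that Theorem 1 does not extend to them.

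**Result 2.2:** *Let $q$ and $k$ be polynomially bounded. Under the Assumption, products of $k$ $\mathcal K$-linear functions are learnable in polynomial time if and only if $k=O(\log n)$, in each of the following cases.*

1. *$\mathcal K$ is a fixed finite field other than $\mathbb F_2$.*
2. *$\mathcal K$ varies with $n$ and has a fixed odd characteristic $p$.*

**Proof.** Learnability for $k=O(\log n)$ is Result 4 of [7]. The converse in case (1) follows from Theorem 2.

For (2), fix a map $\sigma:\mathcal K\to\mathbb F_p$ that is the identity on $\mathbb F_p$. If $f\in\Pi(n,k,p)$, then $f'(x)=f(\sigma(x_1),\ldots,\sigma(x_n))$ is a product of $k$ $\mathcal K$-linear functions. A substitution query to $f'$ takes one query to $f$. Given a hypothesis $h$ for $f'$, ask whether $\sigma\circ h$ equals $f$ on $\mathbb F_p^n$. Either it does and we have learned $f$, or the counterexample is also a counterexample to $h$. So a learner for $f'$ gives a learner for $f$, and Theorem 2 applies. □

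## 4 Decision Trees over Terms and XOR

Result 4.1 of [7] states that decision trees of depth $O(\log n)$ are learnable in polynomial time from membership and equivalence queries when their nodes have constant AU-dimension. This includes nodes that are terms or XORs of variables.

An *XOR condition* is an affine equation over $\mathbb F_2$. A conjunction of $k$ clauses and XOR conditions is a tree of this kind, with depth $k$ and only $k+1$ leaves. Conjunctions of either type alone are learnable beyond $k=O(\log n)$, by [1] and Result 1.2 respectively. We show that this fails when the two are mixed.

**Result 3:** *Let $k$ be polynomially bounded. Under the Assumption, conjunctions of at most $k$ clauses and XOR conditions are learnable in polynomial time from membership and equivalence queries if and only if $k=O(\log n)$.*

**Proof.** The positive part is in [7]. For the converse we use Claim 2 with $\mathcal K=\mathbb F_2$, $\gamma_0=0$ and $\gamma_1=1$. Lemma 3 is false over this field, and we replace it by a test that uses one clause.

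Let $M=N^2$. A colouring $\chi:[M]\to\{0,1,2\}$ *exposes* $y\in\mathbb F_2^M$ if $y$ has an odd number of ones in each of $\chi^{-1}(1)$ and $\chi^{-1}(2)$. A unit vector is never exposed. A uniform colouring exposes a vector of weight $w\ge2$ with probability
$$\tfrac14\big(1-2\cdot3^{-w}+(-3)^{-w}\big)\ge\tfrac29 .$$
Take $30M$ independent colourings. By Hoeffding's inequality, the probability that fewer than a ninth of them expose this vector is at most $e^{-60M/81}<2^{-M}$. So we can fix a list of $30M$ colourings such that every vector of weight at least 2 is exposed by at least a ninth of them.

We change $E$ by storing, for each block and each colouring in the list, these two parities in two of the trailing positions. There is room, since $61R^2N^2\le n$ for large $n$. Let $V$ and $W$ refer to the new map. On $V$, and hence on $W$, the new entries are fixed linear functions of the blocks. So Claim 3 still holds.

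Let $\Phi_0$ be the conjunction of the following $R^2+1$ conditions. The first is $\ell(x)=0$, where $\ell$ is uniform among the affine forms that vanish on $W$. Then, for each block, choose a random colouring from the list and take the clause saying that its two stored parities are not both 1.

We have $\Phi_0=1$ on $V$. A point outside $W$ passes with probability at most $1/2$. A point of $W\setminus V$ has a block of weight at least 2 and correct stored parities, so it passes with probability at most $8/9$. The conjunction $\Phi$ of $O(\log n)$ independent copies of $\Phi_0$ therefore satisfies condition (2) of Claim 2.

Finally, for $b'\in P^{-1}(0)$, the condition $b\neq b'$ agrees on $V$ with the clause
$$\bigvee_{j=1}^{\kappa}\ \ \bigvee_{i:\ \beta_j(i)\ne b'_j}x^{w_jw_j}_{(i,i)} .$$
The conjunction $H_s$ of these clauses, at most $2^\kappa$ in number, satisfies condition (1). Thus $\Phi H_s$ is a conjunction of at most $C\log n$ clauses and XOR conditions, where $C$ does not depend on $n$. If $k/\log n$ is unbounded, condition (3) holds for infinitely many $n$. □

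## References

[1] J. Alman, S. Nadimpalli, S. Patel and R. A. Servedio. Faster Exact Learning of $k$-Term DNFs with Membership and Equivalence Queries. arXiv:2507.20336, 2025.

[2] D. Angluin and M. Kharitonov. When Won't Membership Queries Help? In *Journal of Computer and System Sciences*, 50, 1995.

[3] B. Applebaum and P. Raykov. Fast Pseudorandom Functions Based on Expander Graphs. In *TCC*, 2016.

[4] S. Arora and R. Ge. New Algorithms for Learning in Presence of Errors. In *ICALP*, 2011.

[5] D. A. M. Barrington, H. Straubing and D. Thérien. Non-Uniform Automata over Groups. In *Information and Computation*, 89, 1990.

[6] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning Functions Represented as Multiplicity Automata. In *Journal of the ACM*, 47, 2000.

[7] F. Bergadano, N. H. Bshouty and S. Varricchio. Learning Multivariate Polynomials from Substitution and Equivalence Queries. *ECCC* TR96-008, 1996.

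[8] V. Bhargava, S. Saraf and I. Volkovich. Reconstruction Algorithms for Low-Rank Tensors and Depth-3 Multilinear Circuits. In *STOC*, 2021.

[9] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai and D. J. Wu. Exploring Crypto Dark Matter: New Simple PRF Candidates and Their Applications. In *TCC*, 2018.

[10] A. Daniely and G. Vardi. From Local Pseudorandom Generators to Hardness of Learning. In *COLT*, 2021.

[11] K. Friedl, G. Ivanyos, F. Magniez, M. Santha and P. Sen. Hidden Translation and Orbit Coset in Quantum Computing. In *STOC*, 2003.

[12] O. Goldreich. Candidate One-Way Functions Based on Expander Graphs. *ECCC* TR00-090, 2000.

[13] O. Goldreich, S. Goldwasser and S. Micali. How to Construct Random Functions. In *Journal of the ACM*, 33, 1986.

[14] O. Goldreich and L. A. Levin. A Hard-Core Predicate for All One-Way Functions. In *STOC*, 1989.

[15] A. Jain, H. Lin and A. Sahai. Indistinguishability Obfuscation from Well-Founded Assumptions. In *STOC*, 2021.

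[16] E. Kaltofen and B. M. Trager. Computing with Polynomials Given by Black Boxes for Their Evaluations. In *Journal of Symbolic Computation*, 9, 1990.

[17] T. Kaufman and D. Ron. Testing Polynomials over General Fields. In *SIAM Journal on Computing*, 36, 2006.

[18] E. Kushilevitz and Y. Mansour. Learning Decision Trees Using the Fourier Spectrum. In *SIAM Journal on Computing*, 22, 1993.
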